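# Exactness and dimension of combinatorial models for acyclic flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Habeck and Pfetsch introduced a model for the directions of acyclic flows that uses only the positions of the sources and sinks. They proved that it is exact if there are no flow bounds and there is a single source or a single sink. We determine all cases of exactness: the model is exact if and only if there are no two node-disjoint source–sink paths and every spanning tree flow respects the flow bounds. For networks without flow bounds, we obtain two further results. First, we give cut inequalities that make the model exact for any number of sources and sinks. Their worst-case number is optimal up to a constant factor, already for two sources and two sinks. Second, we determine the affine hull and the dimension of the model and of the exact polytope. This answers a question of Habeck and Pfetsch.

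**Keywords:** acyclic flows, affine hull, mixed-integer program, potential-based flows, valid inequalities

## 1 | INTRODUCTION

In a passive gas or water network, flow runs from higher to lower potential and hence never around a directed cycle. We study how accurately the resulting flow directions are captured by a purely combinatorial model. Let $G=(V,E)$ be a connected simple graph with $n$ nodes, and let $A$ contain both orientations of every edge. Let $b\in\mathbb R^V$ be a vector of supplies and demands with $\sum_v b_v=0$. The *sources* $V_+$, the *sinks* $V_-$, and the *inner nodes* $V_0$ are the nodes with positive, negative, and zero entry, respectively.

Habeck and Pfetsch [5] compare two polytopes in $\mathbb R^A$. The vertices of $\mathcal P^{\mathrm{AF}}$ record which arcs carry positive flow in an acyclic $b$-flow that respects the flow bounds. The vertices of the relaxation $\mathcal P^{\mathrm{AS}\pm}$ are the acyclic arc sets that satisfy a local form of flow conservation. We call the relaxation *exact* if the two polytopes coincide. By [5, Theorem 16], it is exact if there are no flow bounds and $|V_+|=1$ or $|V_-|=1$.

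To see what can go wrong, let $G$ be the path $(s_1,t_1,s_2,t_2)$ with sources $s_1,s_2$ and sinks $t_1,t_2$. The flow from $t_1$ to $s_2$ equals $b_{s_1}+b_{t_1}$, so its direction is determined. The relaxation, however, allows both directions as well as zero flow, because the two outer edges already serve every source and sink.

Our main result, Theorem 6, shows that two disjoint source–sink paths always destroy exactness, whatever the magnitudes of the supplies are. The only other obstruction is a spanning tree flow that violates a flow bound. This criterion is necessary and sufficient for all networks and all flow bounds. It can be tested in linear time without flow bounds, whereas the test is coNP-complete with them. We also extend it to potential bounds.

In the absence of flow bounds, we then treat the networks in which exactness fails. Theorem 5 restores exactness with fewer than $2^n$ cut inequalities, none of which is present in the cases covered by [5]. Proposition 9 shows that $2^{n-5}$ inequalities in the direction variables can be necessary, even with two sources and two sinks. Finally, Theorem 14 gives the affine hulls of both polytopes.

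Section 2 collects notation and basic facts on acyclic flows. Exactness is the subject of Section 3, and the affine hulls are derived in Section 4. Section 5 lists some open questions.

### 1.1 | Literature review

The closest earlier work is [5]. Besides the exactness theorem, it contains an example in which exactness fails, three families of valid equations, and the dimension of $\mathcal P^{\mathrm{AS}\pm}$ for one source and one sink under a disjoint paths assumption [5, Figure 3, Lemma 19, Proposition 29]. Whether these equations describe the affine hull is left open in [5, Remark 20].

Becker and Hiller [1, 2] study a closely related model under the name of ASTS orientations. They address existence, decomposition, enumeration, and bound tightening. Direction variables of this kind have since been used for network design by Börner et al. [3] and for heating networks by Pfetsch et al. [9]. We are not aware of an earlier characterization of exactness or of the affine hulls.

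Several of our tools are known. The cut criterion in Lemma 3 follows from the theorem of Gale and Hoffman [4, 7], and its restriction to cuts with connected sides goes back to Wallace and Wets [11]. Proposition 9 uses the hiding set method of Kaibel and Weltge [8]. The density of potential-based flows among acyclic flows, used in Lemma 12, appears in [5, Proposition 7 and Remark 9].

## 2 | ACYCLIC FLOWS

The reverse of an arc $a$ is denoted by $\bar a$. For $U\subseteq V$, let $\delta^+(U)$ and $\delta^-(U)$ be the sets of arcs of $A$ that leave and enter $U$. An arc set *leaves* or *enters* $U$ if one of its arcs does. We write $y(S)=\sum_{i\in S}y_i$, and $\chi(H)$ is the incidence vector of $H\subseteq A$. Sources and sinks are called *terminals*. A *source–sink path* is a simple directed path in $(V,A)$ from a source to a sink; it may pass through other terminals.

A *flow* is a vector $x\in\mathbb R^A$ with $x_{\bar a}=-x_a$. It is a *$d$-flow*, or has *supply* $d$, if $x(\delta^+(v))=d_v$ for all $v\in V$. In this case $x(\delta^+(U))=d(U)$ for all $U\subseteq V$. Let
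$$A(x):=\{a\in A: x_a>0\}.$$
The flow is *acyclic* if $A(x)$ contains no directed cycle. Every flow $x$ is a positive combination of unit flows along directed cycles and paths in $A(x)$, where the paths lead from nodes of positive supply to nodes of negative supply. In particular, no entry of an acyclic flow exceeds its total positive supply.

Flow bounds are written as $x\le c$ with $c\in(\mathbb R\cup\{\infty\})^A$. Thus, an interval $[\underline x_a,\overline x_a]$ corresponds to $c_a=\overline x_a$ and $c_{\bar a}=-\underline x_a$. Then
$$\mathcal P^{\mathrm{AF}}:=\operatorname{conv}\{\chi(A(x)) : x\text{ is an acyclic $b$-flow with }x\le c\}.$$

The polytope $\mathcal P^{\mathrm{AS}\pm}$ is the convex hull of all $z\in\{0,1\}^A$ satisfying
$$
\begin{aligned}
z(\delta^+(s))\ge1,\quad z(\delta^-(t))&\ge1 &&\forall\, s\in V_+,\ t\in V_-,\\
z_a&\le z(\delta^-(v)\setminus\{\bar a\}) &&\forall\, v\in V_0,\ a\in\delta^+(v),\\
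z_a&\le z(\delta^+(v)\setminus\{\bar a\}) &&\forall\, v\in V_0,\ a\in\delta^-(v),\\
z(C)&\le |C|-1 &&\forall\text{ directed cycles } C\subseteq A.
\end{aligned}
$$
Cycles of length two are included. The variables $z_a$ and $z_{\bar a}$ are called $z_a^+$ and $z_a^-$ in [5]. We call $H\subseteq A$ *admissible* if $\chi(H)$ satisfies this system. This means that $H$ is acyclic, leaves every source, enters every sink, and enters an inner node if and only if it leaves it. All our polytopes have 0/1 vertices, so two of them coincide if and only if they contain the same 0/1 points.

A set $U\subseteq V$ is a *shore* if both $U$ and $V\setminus U$ induce nonempty connected subgraphs. For a spanning tree $T$ and a vector $d$ with $d(V)=0$, the *tree flow* $x^{T,d}$ is the unique $d$-flow that vanishes outside $T$. It is acyclic. Deleting an edge of $T$ splits $V$ into two shores. If $a$ is the orientation of this edge that leaves the shore $U$, then
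$$x^{T,d}_a=d(U).\tag{1}$$

**Lemma 1.**

1. *For every shore $U$ and every $a\in\delta^+(U)$, there is a spanning tree whose only edge between $U$ and $V\setminus U$ is the edge of $a$.*
2. *Any two node-disjoint connected subgraphs of $G$ lie in $U$ and $V\setminus U$, respectively, for some shore $U$.*
3. *Every acyclic $d$-flow is a convex combination of tree flows $x^{T,d}$.*

*Proof.* For Part 1, join spanning trees of the two sides by the edge of $a$. For Part 2, extend spanning trees of the two subgraphs to a spanning tree of $G$, and delete an edge of the shortest tree path between them.

For Part 3, let $x$ be an acyclic $d$-flow. The $d$-flows $y$ with $A(y)\subseteq A(x)$ form a polyhedron, which is bounded because they are acyclic. The support of a vertex contains no undirected cycle, since otherwise flow could be pushed around this cycle in both directions. Hence, all vertices are tree flows. ∎

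The relaxation depends only on the signs of $b$. We therefore consider the convex set
$$B:=\{d\in\mathbb R^V: d(V)=0,\ \operatorname{sgn}d_v=\operatorname{sgn}b_v\ \ \forall v\in V\},$$
which is open in its affine hull. A vector of $B$ stays in $B$ if a sufficiently small amount is shifted from one terminal to another. It also stays in $B$ if an arbitrary positive amount is added at a source and subtracted at a sink.

The next lemma builds on the path argument of [5, Proposition 14].

**Lemma 2.** *An arc set is admissible if and only if it equals $A(x)$ for an acyclic flow $x$ with supply in $B$. Every directed path with at least one arc in an admissible set extends within this set to a source–sink path. Conversely, every source–sink path is contained in an admissible set.*

*Proof.* If $x$ is acyclic with supply in $B$, then $A(x)$ is admissible by flow conservation.

Let $H$ be admissible. Extend a directed path in $H$ forward as long as possible. No node is repeated, and the last node is entered but not left, so it is a sink. Similarly, extending backward ends at a source. Thus, every arc of $H$ lies on a source–sink path in $H$, every source starts such a path, and every sink ends one. The sum $x$ of the unit flows along all source–sink paths in $H$ therefore has supply in $B$ and satisfies $A(x)=H$.

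Finally, let $Q$ be a source–sink path, and let $T$ be a spanning tree containing its edges. Add a large multiple of the unit flow along $Q$ to $x^{T,b}$. The result is an acyclic flow with supply in $B$ that is positive on $Q$. ∎

In particular, $\mathcal P^{\mathrm{AF}}\subseteq\mathcal P^{\mathrm{AS}\pm}$.

**Lemma 3.** *Let $H\subseteq A$ be acyclic and $d(V)=0$. There is a $d$-flow $x$ with $A(x)=H$ if and only if every shore $U$ that $H$ does not leave satisfies $d(U)\le0$, with strict inequality if $H$ enters $U$.*

*Proof.* Necessity follows from $d(U)=x(\delta^+(U))$.

For sufficiency, let $g\in(\mathbb R\cup\{\infty\})^A$ satisfy $g_a+g_{\bar a}\ge0$ for all $a$. The Gale–Hoffman theorem [4, 7] states that a $d$-flow $x\le g$ exists if and only if
$$f(U):=g(\delta^+(U))-d(U)\ge0\qquad\forall\, U\subseteq V.$$
It suffices to check shores. Indeed, $f(U)$ is the sum of the values of $f$ on the components of $G[U]$. Moreover, if $G[U]$ is connected and $W_1,\dots,W_k$ are the components of $G-U$, then $f(U)=\sum_j f(V\setminus W_j)$, and each $V\setminus W_j$ is a shore.

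Set $g_a=\infty$ and $g_{\bar a}=-\varepsilon$ for $a\in H$, and set all other entries to $0$. If $H$ leaves the shore $U$, then $f(U)=\infty$. Otherwise,
$$f(U)=-\varepsilon\,|H\cap\delta^-(U)|-d(U),$$
which is nonnegative for small $\varepsilon>0$ by assumption. The resulting flow $x\le g$ satisfies $A(x)=H$. ∎

## 3 | EXACTNESS OF THE COMBINATORIAL MODELS

By Lemmas 2 and 3, the information missing from $\mathcal P^{\mathrm{AS}\pm}$ in the absence of flow bounds lies in the signs of the numbers $b(U)$. We first identify the shores for which this sign cannot be read off from the positions of the terminals.

### 3.1 | An exact model for several sources and sinks

We call a shore $U$ *mixed* if each of $U$ and $V\setminus U$ contains both a source and a sink.

**Lemma 4.** *If a shore $U$ is mixed, then $d(U)$ takes both signs for $d\in B$. Otherwise, $\operatorname{sgn}d(U)=\operatorname{sgn}b(U)$ for all $d\in B$. A mixed shore exists if and only if there are two node-disjoint source–sink paths.*

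*Proof.* Let $U$ be mixed. Adding a large amount at a source in $U$ and subtracting it at a sink outside $U$ makes $d(U)$ positive. Exchanging the two sides makes it negative.

If $U$ is not mixed, then one side has no source or no sink. The sign of the sum of $d$ over this side is the same for all $d\in B$, and $d(U)=-d(V\setminus U)$.

Both sides of a mixed shore are connected, so each contains a source–sink path. The converse follows from Lemma 1(2). ∎

**Theorem 5.** *Suppose that there are no flow bounds. The 0/1 points of $\mathcal P^{\mathrm{AF}}$ are exactly the 0/1 points of $\mathcal P^{\mathrm{AS}\pm}$ that satisfy*
$$z(\delta^+(U))\ge1\qquad\text{for all mixed shores $U$ with } b(U)>0,\tag{2a}$$
$$z(\delta^-(U))\le|\delta^-(U)|\;z(\delta^+(U))\qquad\text{for all mixed shores $U$ with } b(U)=0.\tag{2b}$$
*Each of these inequalities is violated by some vertex of $\mathcal P^{\mathrm{AS}\pm}$.*

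*Proof.* Let $H$ be admissible. By Lemma 2, the condition of Lemma 3 holds for $H$ and some $d\in B$. For a given shore $U$, this condition depends only on the sign of $d(U)$. By Lemma 4, it therefore also holds for $b$ on all shores that are not mixed.

For a mixed shore $U$, the condition for $b$ is void if $b(U)<0$. If $b(U)>0$, it says that $H$ leaves $U$, which is (2a). If $b(U)=0$, it says that $H$ leaves $U$ whenever it enters $U$, which is (2b). This proves the first claim.

For the second claim, let $U$ be mixed. Choose $d\in B$ with $d(U)<0$ and a spanning tree $T$ with a single edge between $U$ and $V\setminus U$. Then $A(x^{T,d})$ is admissible, enters $U$, and does not leave $U$. It violates the inequality for $U$. ∎

For one source and one sink, inequalities of the form (2a) are considered in [5, Remark 26], where they are already valid for $\mathcal P^{\mathrm{AS}\pm}$. Theorem 5 shows that they add information precisely on mixed shores.

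### 3.2 | Relations among the polytopes

We can now characterize exactness in general.

**Theorem 6.** *For arbitrary flow bounds $c$, the equality $\mathcal P^{\mathrm{AS}\pm}=\mathcal P^{\mathrm{AF}}$ holds if and only if both of the following conditions are satisfied.*

(i) *There are no two node-disjoint source–sink paths.*

(ii) *Every tree flow $x^{T,b}$ satisfies $x^{T,b}\le c$.*

*Condition (ii) holds if and only if $c_a\ge b(U)$ for all shores $U$ and all $a\in\delta^+(U)$, and $c_a\ge0$ for all arcs $a$ whose edge is not a bridge.*

*Proof.* Let $\mathcal P^{\mathrm{AF}}_\infty$ be the polytope obtained by dropping the flow bounds. Then
$$\mathcal P^{\mathrm{AF}}\subseteq\mathcal P^{\mathrm{AF}}_\infty\subseteq\mathcal P^{\mathrm{AS}\pm}.$$
If $U$ is a mixed shore, then so is $V\setminus U$, and one of the two has nonnegative supply. By Theorem 5, the second inclusion is thus an equality if and only if there is no mixed shore. By Lemma 4, this is Condition (i).

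If (ii) holds, then every acyclic $b$-flow respects the bounds by Lemma 1(3), so the first inclusion is an equality. Conversely, suppose that $x=x^{T,b}$ violates a bound. It is the only $b$-flow that vanishes outside $T$. Hence, $\chi(A(x))$ belongs to $\mathcal P^{\mathrm{AF}}_\infty$, but not to $\mathcal P^{\mathrm{AF}}$.

The last statement follows from (1), Lemma 1(1), and the fact that an edge is avoided by some spanning tree if and only if it is not a bridge. ∎

*Remark 7.* By Menger's theorem, (i) holds if and only if some node meets all source–sink paths. Theorem 16 of [5] is the case in which this node is the only source or the only sink and $c\equiv\infty$. Condition (i) also holds for arbitrarily many sources and sinks if a cut node separates the two groups. On the other hand, if $G$ is 2-connected and has at least two sources and two sinks, then exactness fails for every choice of supplies and bounds.

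The characterization extends to the polytope $\mathcal P^{\mathrm{UPF}}$ of universal potential-based flow directions from [5]. Fix a reference orientation $a=(u,v)$ of each edge, together with a continuous, strictly increasing function $\psi_a$ with $\psi_a(0)=0$. Let $\underline\pi\le\overline\pi$ be bounds on the node potentials. Then $\mathcal P^{\mathrm{UPF}}$ is the convex hull of the vectors $\chi(A(x))$ for all $b$-flows $x\le c$ such that
$$\pi_u-\pi_v=\beta_a\,\psi_a(x_a)\qquad\text{for all reference arcs } a=(u,v)$$
for some potentials $\underline\pi\le\pi\le\overline\pi$ and some resistances $\beta_a\in(0,\infty]$. Here $\beta_a=\infty$ stands for $x_a=0$ with no condition on the potentials. For given $x$ and $\pi$, suitable resistances exist if and only if $\pi_u>\pi_v$ for all $(u,v)\in A(x)$. In particular, $\mathcal P^{\mathrm{UPF}}\subseteq\mathcal P^{\mathrm{AF}}$.

**Corollary 8.** *For arbitrary flow bounds and finite potential bounds $\underline\pi\le\overline\pi$, the equality $\mathcal P^{\mathrm{UPF}}=\mathcal P^{\mathrm{AS}\pm}$ holds if and only if (i), (ii), and the following condition are satisfied.*

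(iii) *If a source–sink path visits $u$ strictly before $v$, then $\overline\pi_u>\underline\pi_v$.*

*Proof.* Suppose that equality holds. Then (i) and (ii) follow from Theorem 6. Every source–sink path lies in an admissible set by Lemma 2. Hence, some potential within the bounds decreases strictly along it, which gives (iii).

Conversely, let $H$ be admissible. By Theorem 6, $H=A(x)$ for a $b$-flow $x\le c$. Define
$$\pi_u:=\max\{\underline\pi_v+\varepsilon|Q| : v\in V,\ Q\text{ a directed $u$–$v$ path in }H\},$$
where the path without arcs is allowed. Then $\pi\ge\underline\pi$, and $\pi_u\ge\pi_v+\varepsilon$ for all $(u,v)\in H$. Every path $Q$ with at least one arc extends to a source–sink path. Therefore, (iii) gives $\pi\le\overline\pi$ for small $\varepsilon>0$. ∎

### 3.3 | Model size and computational complexity

System (2) has fewer than $2^n$ inequalities. In the worst case, no other choice of inequalities in the direction variables does better by more than a constant factor.

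**Proposition 9.** *For every $k\ge2$, there is a network with $k+4$ nodes, two sources, two sinks, and no flow bounds with the following property. Every system of linear inequalities in $z$ that selects exactly the 0/1 points of $\mathcal P^{\mathrm{AF}}$ among the 0/1 points of $\mathcal P^{\mathrm{AS}\pm}$ has at least $2^{k-1}$ members. The same holds for a planar network with $3k+2$ nodes and maximum degree four.*

*Proof.* Both networks consist of an $s_1$–$t_1$ path $Q_1$, a disjoint $s_2$–$t_2$ path $Q_2$, and further nodes $u_1,\dots,u_k$. Each $u_i$ is adjacent to both ends of one arc of $Q_1$ and to both ends of one arc of $Q_2$. In the first network, $Q_1$ and $Q_2$ are single arcs. In the second, they have $k$ arcs each, and $u_i$ is attached to their $i$th arcs. Let
$$b_{s_1}=2,\qquad b_{t_1}=-1,\qquad b_{s_2}=1,\qquad b_{t_2}=-2,$$
and let all other nodes be inner nodes.

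Let $D_i^1$ and $D_i^2$ be the two-arc detours through $u_i$ around the respective arcs of $Q_1$ and $Q_2$. For $I,J\subseteq[k]:=\{1,\dots,k\}$, the set
$$H(I,J):=Q_1\cup Q_2\cup\bigcup_{i\in I}D_i^1\cup\bigcup_{j\in J}D_j^2$$
is admissible. We claim that its incidence vector lies in $\mathcal P^{\mathrm{AF}}$ if and only if $I\cap J\ne\emptyset$.

If $I\cap J=\emptyset$, then the component containing $Q_1$ has total supply $1$, so no $b$-flow exists on $H(I,J)$. Now let $i\in I\cap J$. Spread one unit evenly over all $s_1$–$t_1$ paths in $H(I,J)$ and one unit over all $s_2$–$t_2$ paths. Send a third unit from $s_1$ through $u_i$ to $t_2$. This is a $b$-flow that is positive exactly on $H(I,J)$, which proves the claim.

Consider the $2^{k-1}$ points $z^I:=\chi(H(I,[k]\setminus I))$ with $|I|$ even. Each must violate an inequality of the system. Two distinct even sets $I$ and $I'$ differ in at least two indices $i$ and $j$. Modify $z^I$ so that it uses both detours at $i$ and none at $j$. Modify $z^{I'}$ so that it uses none at $i$ and both at $j$. The two new points lie in $\mathcal P^{\mathrm{AF}}$, and their sum is $z^I+z^{I'}$. Hence, no inequality valid for $\mathcal P^{\mathrm{AF}}$ is violated by both $z^I$ and $z^{I'}$. ∎

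We next consider the complexity of the criterion in Theorem 6, and that of fixing variables in $\mathcal P^{\mathrm{AF}}$.

**Proposition 10.** *Let all data be rational.*

1. *Without flow bounds, exactness can be decided in linear time.*
2. *With flow bounds, deciding exactness is coNP-complete, even if there is one source and only one entry of $c$ is finite.*
3. *Without flow bounds, deciding whether a given variable $z_a$ vanishes on $\mathcal P^{\mathrm{AF}}$ is coNP-complete, even if there are at most two sources.*

*Proof.* Condition (i) can be tested by two augmenting path searches with unit node capacities. This proves Part 1.

In Parts 2 and 3, a negative answer is certified by two disjoint paths or by a tree flow; see Theorem 6 and Lemma 1(3). For hardness, we use the following problem: given a graph and disjoint nonempty node sets $Z_1$ and $Z_2$, decide whether they are contained in two node-disjoint connected subgraphs. Van 't Hof et al. [6] proved that it is NP-complete even if $|Z_1|=2$.

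Write $Z_1=\{s,u\}$, choose $v\in Z_2$, and let $k=|Z_2|$. Adding the edge $uv$ does not change the answer. We may assume that $Z_1\cup Z_2$ then lies in one component, and we discard all other components. By Lemma 1(2), the answer is positive if and only if some shore contains $Z_1$ and avoids $Z_2$. Let $a=(u,v)$. Below, all unspecified supplies are zero.

For Part 2, set $b_s=k$ and $b_t=-1$ for $t\in Z_2$, and let $c_a=k-1$ be the only finite bound. Condition (i) holds. Condition (ii) fails if and only if $b(U)=k$ for a shore $U$ with $a\in\delta^+(U)$. These are exactly the shores that contain $Z_1$ and avoid $Z_2$.

For Part 3, set $b_s=1$, $b_v=k-2$, and $b_t=-1$ for $t\in Z_2\setminus\{v\}$. By (1) and Lemma 1, $z_a$ does not vanish on $\mathcal P^{\mathrm{AF}}$ if and only if $b(U)>0$ for a shore $U$ with $a\in\delta^+(U)$. Again, these are exactly the shores that contain $Z_1$ and avoid $Z_2$. ∎

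## 4 | ANALYSIS OF THE AFFINE HULL

Throughout this section there are no flow bounds. We will show that the following equations describe the two affine hulls. In the last row, $a$ and $a'$ belong to different edges.

| Equation | Condition for $\mathcal P^{\mathrm{AS}\pm}$ | Condition for $\mathcal P^{\mathrm{AF}}$ |
|---|---|---|
| (E1) $z_a=0$ | No source–sink path contains $a$. | No shore $U$ with $b(U)>0$ has $a\in\delta^+(U)$. |
| (E2) $z_a=1$ | $\delta^+(U)=\{a\}$ for a shore $U$ with $b(U)>0$ that is not mixed. | $\delta^+(U)=\{a\}$ for a shore $U$ with $b(U)>0$. |
| (E3) $z_a=z_{a'}$ | $\delta^+(U)=\{a,\bar a'\}$ for some $U\subseteq V_0$. | $\delta^+(U)=\{a,\bar a'\}$ for some $U\subseteq V$ with $b(U)=0$. |

We treat both polytopes at once. Let $(\mathcal P,R)$ be either $(\mathcal P^{\mathrm{AS}\pm},B)$ or $(\mathcal P^{\mathrm{AF}},\{b\})$, and let $X$ be the set of acyclic flows with supply in $R$. By Lemma 2,
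$$\mathcal P=\operatorname{conv}\{\chi(A(x)):x\in X\}$$
in both cases. An arc $a$ is *free* if $z_a$ is not constant on $\mathcal P$. We write $a\sim a'$ if $x_a=x_{a'}$ for all $x\in X$.

**Lemma 11.** *Equations (E1)–(E3) are valid for $\mathcal P$. An arc is free if and only if neither (E1) nor (E2) applies to it. Two distinct free arcs satisfy $a\sim a'$ if and only if they are related by an equation (E3).*

*Proof.* Equation (E1) lists exactly the variables that vanish on $\mathcal P$. For $\mathcal P^{\mathrm{AS}\pm}$ this follows from Lemma 2, and for $\mathcal P^{\mathrm{AF}}$ from (1) and Lemma 1.

If $z_a=1$ on $\mathcal P$, then the edge of $a$ lies in every spanning tree. Hence, $\delta^+(U)=\{a\}$ for a shore $U$. For such an arc, every $d$-flow has $x_a=d(U)$. Thus, $z_a=1$ on $\mathcal P$ if and only if $d(U)>0$ for all $d\in R$. By Lemma 4, this is the condition in (E2).

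Under the condition in (E3), every $d$-flow in $X$ satisfies $x_a-x_{a'}=d(U)=0$. Hence, $a\sim a'$, and (E3) is valid.

Conversely, let $a\sim a'$ be distinct free arcs. By Lemma 1(3), there are $d^*\in R$ and a spanning tree $T$ such that $x^{T,d^*}$ is positive on $a$, and hence on $a'$. Thus, $a$ and $a'$ belong to different edges $e$ and $e'$ of $T$. Deleting these edges splits $T$ into three parts $W$, $U$, $W'$, where $e$ joins $W$ to $U$ and $e'$ joins $U$ to $W'$. By (1), both $d^*(W)$ and $d^*(W')$ are nonzero, so $W$ and $W'$ contain terminals.

Suppose that another edge of $G$ joins $U$ to $W$. Exchanging it for $e$ gives a tree flow with supply $d^*$ that vanishes on $a$ and is unchanged on $a'$. This contradicts $a\sim a'$. The same argument applies to $W'$. Hence, $e$ and $e'$ are the only edges between $U$ and $V\setminus U$.

Assume that $a$ and $a'$ both leave $U$ or both enter $U$. If $R=\{b\}$, then $x_a$ is constant on $X$, namely $b(U)/2$ or $-b(U)/2$. This is impossible because $a$ is free. If $R=B$, then the tree flows on $T$ give $d(W)=d(W')$ for all $d\in B$. This equation is destroyed by a small shift from a terminal in $W$ to a terminal in $W'$.

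Consequently, one of the two arcs leaves $U$ and the other enters $U$. It follows that $d(U)=0$ for all $d\in R$. For $R=\{b\}$, this is the condition in (E3). For $R=B$, the set $U$ contains no terminal, since otherwise we could shift supply between $U$ and $W$. ∎

To exclude further equations, we need to pass from a single orientation to all of $X$. Potential-based flows with linear potential functions provide this link.

**Lemma 12.** *The set $X$ is connected. Moreover, let $H$ be inclusionwise maximal among the sets $A(x)$ with $x\in X$. Then every linear equation satisfied by all $x\in X$ with $A(x)=H$ holds on all of $X$.*

*Proof.* Let $\Omega:=\mathbb R^E_{>0}\times R$. For $(w,d)\in\Omega$, there is a unique $d$-flow $\Phi(w,d)$ of the form
$$x_{(u,v)}=w_{uv}(\pi_u-\pi_v)\qquad\text{with }\pi\in\mathbb R^V.$$
It is obtained by solving the Laplacian system with one potential fixed. By Cramer's rule, $\Phi$ is a rational function whose denominator does not vanish on $\Omega$. Flows of this form are acyclic, so $\Phi(\Omega)\subseteq X$.

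We show that $\Phi(\Omega)$ is dense in $X$. Let $x\in X$ have supply $d$, and choose $\pi$ with $\pi_u>\pi_v$ for all $(u,v)\in A(x)$. Set $w^\varepsilon_{uv}=x_{(u,v)}/(\pi_u-\pi_v)$ for these arcs, and $w^\varepsilon_{uv}=\varepsilon$ on all other edges. The flow $y^\varepsilon$ induced by $w^\varepsilon$ and $\pi$ satisfies $y^\varepsilon-x=O(\varepsilon)$. The difference $y^\varepsilon-\Phi(w^\varepsilon,d)$ is induced by $w^\varepsilon$ and some potential, so it is acyclic. Its supply is $O(\varepsilon)$, and hence so are its entries. Therefore, $\Phi(w^\varepsilon,d)\to x$ as $\varepsilon\to0$.

Since $\Omega$ is convex, $\Phi(\Omega)$ is connected. By density, $X$ is connected as well.

By maximality of $H$, the set $\{x\in X:A(x)=H\}$ equals $\{x\in X:x_a>0\ \forall a\in H\}$. It is thus open in $X$, and its preimage under $\Phi$ is a nonempty subset of $\Omega$ that is open in the affine hull of $\Omega$. A rational function that vanishes on such a subset vanishes on $\Omega$. The given equation therefore holds on $\Phi(\Omega)$ and, by density, on $X$. ∎

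The last ingredient is a version of Dedekind's lemma on the linear independence of characters. Given a family $\mathcal F$ of subsets of $A$, call two arcs *twins* if they lie in the same members of $\mathcal F$.

**Lemma 13.** *Let $\mathcal F$ be closed under unions, and let $\gamma\in\mathbb R^A$ be such that $\gamma(F)$ is the same for all $F\in\mathcal F$. Then $\gamma(K)=0$ for every twin class $K$ that lies in some, but not all, members of $\mathcal F$.*

*Proof.* We use induction on the number of members containing $K$. Let $H$ be the union of all members, and let $F$ be the union of the members that avoid $K$. Both belong to $\mathcal F$, so $\gamma(H\setminus F)=0$.

The set $H\setminus F$ is a union of twin classes, one of which is $K$. Let $L$ be another one. Every member that avoids $K$ also avoids $L$. Since $L\neq K$, the class $L$ lies in fewer members than $K$, and it lies in $H$. By induction, $\gamma(L)=0$. Hence, $\gamma(K)=0$. ∎

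**Theorem 14.** *Suppose that there are no flow bounds. For each of $\mathcal P^{\mathrm{AS}\pm}$ and $\mathcal P^{\mathrm{AF}}$, the affine hull is described by the corresponding equations (E1)–(E3). The dimension equals the number of classes into which (E3) groups the arcs that are not fixed by (E1) or (E2).*

*Proof.* By Lemma 11, the equations define an affine space $L\supseteq\mathcal P$ with one independent parameter for each $\sim$-class of free arcs. Let $\gamma^\top z$ be constant on $\mathcal P$. We show that $\gamma$ sums to zero over each such class. Then $\gamma^\top z$ is constant on $L$, and the theorem follows.

Fix a free arc $a$. The set $\{x\in X:x_a>0\}$ is a nonempty, proper, open subset of $X$. Since $X$ is connected, this set is not closed in $X$. It therefore has a limit point $x^0\in X$ with $x^0_a=0$. Its points $x$ close to $x^0$ satisfy $A(x)\supseteq A(x^0)\cup\{a\}$. Consequently, there is a maximal set $H$ as in Lemma 12 with
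$$A(x^0)\cup\{a\}\subseteq H.$$

Consider the family
$$\mathcal F:=\{A(x):x\in X,\ A(x)\subseteq H\}.$$
If $A(x)$ and $A(y)$ belong to $\mathcal F$, where $x,y\in X$, then $(x+y)/2$ lies in $X$ and is positive exactly on $A(x)\cup A(y)$. Thus, $\mathcal F$ is closed under unions. Let $K$ be the twin class of $a$. Since $a\in H$ and $a\notin A(x^0)$, Lemma 13 gives $\gamma(K)=0$.

It remains to show that $K$ is the $\sim$-class of $a$. Clearly, $a'\sim a$ implies $a'\in K$. Conversely, let $a'\in K$. Then $a'\in H\setminus A(x^0)$. Since $\bar a'\notin H$, we have $x^0_{a'}=0$.

Take any $x\in X$ with $A(x)=H$, and decompose
$$x-x^0=\sum_i\lambda_i\,y^i,\qquad\lambda_i>0,$$
where each $y^i$ is a unit flow along a directed cycle or path in $A(x-x^0)$. The ends of the paths are nodes at which the supplies of $x$ and $x^0$ differ. Hence, paths occur only for $R=B$, and their ends are terminals.

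For small $\varepsilon>0$, the flow $x^0+\varepsilon y^i$ therefore has supply in $R$. On edges where $x^0$ is nonzero, it has the same sign as $x^0$. On the other edges, it can be positive only on arcs of $A(x)=H$. Thus, $x^0+\varepsilon y^i\in X$ and $A(x^0+\varepsilon y^i)\in\mathcal F$.

Since $x-x^0$ is positive on $a$ and $a'$, both $y^i_a$ and $y^i_{a'}$ lie in $\{0,1\}$. These two numbers indicate whether $a$ and $a'$ belong to $A(x^0+\varepsilon y^i)$. The arcs are twins, so $y^i_a=y^i_{a'}$ for all $i$. Summing up gives $x_a=x_{a'}$. By Lemma 12, this equation holds on all of $X$, that is, $a'\sim a$. ∎

**Corollary 15.** *The affine hull and the dimension of $\mathcal P^{\mathrm{AS}\pm}$ can be computed in polynomial time.*

*Proof.* An arc $(u,v)$ lies on a source–sink path if and only if, for some source $s$ and sink $t$, the graph $G$ contains an $s$–$u$ path and a $v$–$t$ path that are node-disjoint. The two disjoint paths problem in undirected graphs is solvable in polynomial time [10]. The sets $U$ in (E2) and (E3) are found by deleting at most two edges and inspecting the at most three resulting components. ∎

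The hardness result in [5, Proposition 21] concerns general directed graphs and does not apply here, since every edge is available in both directions. In contrast to Corollary 15, computing the affine hull of $\mathcal P^{\mathrm{AF}}$ is NP-hard by Proposition 10(3).

For generic supplies, the two affine hulls differ only by variable fixings.

**Corollary 16.** *Suppose that there are no flow bounds and that no nonempty proper subset of the terminals has total supply zero. Then $\mathcal P^{\mathrm{AF}}$ is a full-dimensional subset of a face of $\mathcal P^{\mathrm{AS}\pm}$.*

*Proof.* If $b(U)=0$, then $U$ or $V\setminus U$ is contained in $V_0$. Hence, the equations (E3) are the same for both polytopes. Imposing the equations (E1) and (E2) of $\mathcal P^{\mathrm{AF}}$ on $\mathcal P^{\mathrm{AS}\pm}$ gives a face that contains $\mathcal P^{\mathrm{AF}}$. By Theorem 14, this face lies in the affine hull of $\mathcal P^{\mathrm{AF}}$. ∎

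For $\mathcal P^{\mathrm{AS}\pm}$, equations (E1)–(E3) correspond to the three parts of [5, Lemma 19], with one difference: the two edges in (E3) may be bridges. With this reading, Theorem 14 answers the question in [5, Remark 20] affirmatively. The following example shows that bridges must be allowed.

**Example 17.** Let $G$ be the path $(s_1,t_1,v,s_2,t_2)$ with sources $s_1,s_2$, sinks $t_1,t_2$, and inner node $v$. For $\mathcal P^{\mathrm{AS}\pm}$, equations (E1) and (E2) fix only the four variables of the two outer edges. Equation (E3) for $U=\{v\}$ gives $z_{(t_1,v)}=z_{(v,s_2)}$ and $z_{(s_2,v)}=z_{(v,t_1)}$, although both edges at $v$ are bridges. Thus, $\dim\mathcal P^{\mathrm{AS}\pm}=2$, while $\mathcal P^{\mathrm{AF}}$ is a single point.

## 5 | CONCLUSIONS AND OPEN QUESTIONS

We have characterized when the positions of the sources and sinks suffice to describe all acyclic flow directions, allowing arbitrary flow bounds. For networks without flow bounds, we have also identified the missing inequalities, determined their worst-case number up to a constant factor, and described the affine hulls of both polytopes.

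All of these results concern integer hulls. They do not assert that the LP relaxations are integral, and we have not tested inequalities (2) computationally. Since the dimensions are now known, a natural next step is to determine when (2a) and the cycle inequalities define facets. The affine hull of $\mathcal P^{\mathrm{AF}}$ in the presence of flow bounds also remains open, because the density argument of Lemma 12 does not carry over directly.
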